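\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ind}[1]{\mathbf{1}_{[#1]}}
\newcommand{\ASE}{\mathbf{B}_{f,\mu}}

\title{A Variogram Proof of the Active Subspace Formula\\ for Jump-Discontinuous Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active subspaces describe a simulator through the expected outer product of its gradient.
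To accommodate simulators with jumps, Wycoff (2024) replaced the gradient by a local regression slope, and showed that the rescaled outer product converges to an integral over the jump surfaces.
We give a short, elementary proof of this theorem.
An algebraic identity expresses the outer product through the squared difference of two function values.
Along a line, that squared difference is essentially a step function supported on a few short intervals, and it only remains to measure their lengths.
The argument uses no smoothing kernel, no integration by parts, no tubular neighborhood and no theory of functions of bounded variation.
It needs only $C^1$ jump surfaces and gives the normalizing constant in closed form.
\end{abstract}

\section{Introduction}

Many computational models have outputs which jump as their inputs vary, for instance because they add up discrete decisions.
Analysts still want to know which input directions matter most for such a model.
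The Active Subspace Method \citep{constantine} answers this question for a smooth function $f$ through the matrix $\E[\nabla f\nabla f^\top]$.
\citet{wycoff} carried the method over to discontinuous $f$ by substituting the least squares slope $\beta_r$ on a ball of radius $r$ for the gradient.
The main result of that article, its Theorem 3, identifies the limit of $r\,\E[\beta_r\beta_r^\top]$.
Each jump surface contributes its squared jump height times the integrated outer product of its unit normal, while the smooth part of $f$ contributes nothing.

The awkward object in this statement is $\beta_r$.
Near a jump it is the first moment of a ball cut by one or more curved surfaces, and its square must be integrated over a shrinking layer around them.
In this article we prove the theorem without ever approximating $\beta_r$.
Our contributions are as follows:
\begin{enumerate}
    \item In Section \ref{sec:theory}, we obtain the theorem in three steps: expanding a square, measuring an interval, and using the symmetry of the ball. The only tools are the implicit function theorem, a partition of unity, Fubini's theorem and bounded convergence.
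    \item In Section \ref{sec:overlap}, we show that the same argument gives the limit when the jump surfaces overlap arbitrarily or have a null set of singular points.
\end{enumerate}
The original proof, its constant and the exact wording of its overlap condition appear in a supplement which we were unable to consult.
We therefore spell out our hypotheses, and we treat arbitrary overlaps so that nothing depends on that wording.
For the same reason, our comparison of methods is with the literature of Section \ref{sec:bg} and not with the text of that supplement.

\section{Motivation}\label{sec:motivation}

We first look at a single jump in one dimension, which exhibits both the idea of the proof and the need for its hypotheses.

\subsection{Two Points and a Step}

Let $f(x)=c\ind{x\le 0}$, and let $x$ have a continuous density $\delta$.
For fixed $z$ and $w$, the squared difference $(f(x+rz)-f(x+rw))^2$ equals $c^2$ when the two points straddle the jump, and is zero otherwise.
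They straddle it when $x$ lies in an interval of length $r|z-w|$ near the origin.
The mean squared difference is thus $c^2r|z-w|\delta(0)+o(r)$.
The squared jump, the density and the scaling in $r$ are all visible already.
In $P$ dimensions we will do this same calculation on each of a family of parallel lines.

\subsection{Jumps which are Miscounted}\label{sec:mot_hyp}

If the same $f$ is paired with the uniform measure on $[0,1]$, then only one side of the jump is sampled.
Since $\beta_r^2$ is an even function, the jump receives half of its usual weight.
A jump surface should therefore not run along a discontinuity of the density, such as the edge of the input space.
Likewise, two copies of one step with heights $c_1$ and $c_2$ contribute $(c_1+c_2)^2$ instead of $c_1^2+c_2^2$, so a formula with one term per surface needs a restriction on overlaps.

\section{Background}\label{sec:bg}

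Limits of this kind have a long history in analysis and spatial statistics.
We describe the closest work and the ideas we take from it.
None of these results is assumed in our proofs.

\subsection{Smoothing a Discontinuous Function}

The slope $\beta_r$ is the gradient of $f$ smoothed by the Epanechnikov kernel, as in the mean shift method of \citet{fukunaga}.
This connects Wycoff's theorem to work on smoothed functions of bounded variation (BV).
\citet{miranda} recover the integrated squared jump from short-time heat flow.
\citet{poliakovsky08} computes limits of general energies of mollified BV functions, and \citet{svane} recovers surface tensors from blurred images.

The shortest argument of this family that we know is Proposition 2.10 of \citet{beretti}, which treats a scalar, unweighted, Gaussian analogue.
They integrate by parts against the distributional gradient, decompose it using the structure theory of BV functions, and rescale about each point to reach a half-space integral.
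Adapting this to $C^1$ surfaces would avoid the structure theory, but would still call for the kernel, the divergence theorem and the rescaling.
Our proof uses none of the three.
Its only geometric step is the reduction to graphs with which the usual proof of the divergence theorem begins.

\subsection{Variograms and Covariograms}

In geostatistics, the variance of a linear combination whose weights sum to zero is computed from mean squared differences, that is, from the \textit{variogram} \citep{matheron71}.
Our Lemma \ref{lem:square} is this classical identity with vector weights.
The closest use of it that we know is in Section 2 of \citet{antezana}, who reduce a Fourier formula for the perimeter of a set to a theorem of \citet{davila}.

It is also classical that the slope at the origin of a set's covariogram measures its projected boundary.
See \citet{matheron75} for convex sets and \citet{galerne} for measurable ones.
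\citet{poliakovsky17} shows that higher powers of the increments of a bounded BV function detect only its jumps.
Our Lemma \ref{lem:interval} is a weighted statement of this type, which we prove directly.
What we add is the observation that these two ideas, in elementary form, suffice for Wycoff's matrix formula.

\section{The Extended Active Subspace via the Variogram}\label{sec:theory}

This section states the three steps and the theorem, and Part A of the Supplementary Material below proves them in full.
Let $\mu$ be a probability measure on a compact set $\X\subset\R^P$, with Lebesgue density $\delta$ extended by zero outside $\X$.
We study
\[
f(\x)=\sum_{j=1}^J c_j\ind{h_j(\x)\le 0}+g(\x).
\]
Because balls centered in $\X$ may leave it, we take $g$ and the $h_j$ to be continuously differentiable on an open set $\U\supset\X$, and $r$ to be small.
Write $\Sigma_j=\{\x\in\U:h_j(\x)=0\}$ and $\n_j=\nabla h_j/\Vert\nabla h_j\Vert$.
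Let $\sigma$ be surface measure, meaning $(P-1)$-dimensional Hausdorff measure, which counts points when $P=1$.
Our hypotheses are:
\begin{enumerate}
    \item[(H1)] $\nabla h_j\neq\mathbf{0}$ on $\Sigma_j\cap\X$.
    \item[(H2)] $\delta$ is bounded, and is continuous at $\sigma$-almost every point of each $\Sigma_j$.
    \item[(H3)] $\int_{\Sigma_i\cap\Sigma_j}\delta\,d\sigma=0$ whenever $i\neq j$.
\end{enumerate}
The first says that the integrand in Wycoff's formula is defined.
The other two exclude the examples of Section \ref{sec:mot_hyp}.
In particular, (H2) holds for any density continuous on $\X$ provided that $\sigma(\Sigma_j\cap\partial\X)=0$, and (H3) allows the surfaces to cross or to be tangent.

\begin{definition}[\citealp{wycoff}]
With $\z$ uniform on the ball of radius $r$ about the origin, let $\beta_r(\x)=\E[\z\z^\top]^{-1}\E[\z f(\x+\z)]$ and $\ASE^r=\int_\X\beta_r(\x)\beta_r(\x)^\top\delta(\x)\,d\x$.
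\end{definition}

From now on, $\Z$ and $\W$ are independent and uniform on the unit ball.
Since $\E[\Z\Z^\top]=\mathbf{I}/(P+2)$, we have $\beta_r(\x)=\frac{P+2}{r}\E[\Z f(\x+r\Z)]$.
We will trade this vector for a scalar which involves only two evaluations of $f$ at a time.

\begin{definition}
For $\z,\w$ in the unit ball, the rescaled variogram is
\[
V_r(\z,\w)=\frac1r\int_\X\big(f(\x+r\z)-f(\x+r\w)\big)^2\delta(\x)\,d\x .
\]
\end{definition}

\begin{lemma}\label{lem:square}
$r\ASE^r=-\frac{(P+2)^2}{2}\,\E\big[V_r(\Z,\W)\,\Z\W^\top\big]$.
\end{lemma}

This identity is exact at each radius.
It leaves us to find the limit of $V_r$ for one fixed pair of points, which is the calculation of Section \ref{sec:motivation}.

\begin{lemma}\label{lem:interval}
Under (H1)--(H3), $V_r(\z,\w)$ is bounded uniformly in $\z$, $\w$ and small $r$, and
\[
\lim_{r\to0}V_r(\z,\w)=\sum_{j=1}^Jc_j^2\int_{\Sigma_j}|\n_j^\top(\z-\w)|\,\delta\,d\sigma .
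\]
\end{lemma}

The smooth term and the interactions between surfaces have now disappeared.
Averaging over the pair of points produces the outer product of the normal.
To state the constant, let $\kappa(a)=\int_{-1}^1(1-t^2)^a\,dt=\sqrt\pi\,\Gamma(a+1)/\Gamma(a+\frac32)$.

\begin{lemma}\label{lem:symmetry}
Let $A_P=\kappa(\frac{P+1}{2})^2/\kappa(P+1)$. For every unit vector $\n$,
\[
-\tfrac{(P+2)^2}{2}\,\E\big[|\n^\top(\Z-\W)|\,\Z\W^\top\big]=A_P^{-1}\,\n\n^\top .
\]
\end{lemma}

Substituting each lemma into the one before it gives the main result.

\begin{theorem}[\citealp{wycoff}, Theorem 3]\label{thm:main}
Under (H1)--(H3),
\[
\lim_{r\to0}A_P\,r\,\ASE^r=\sum_{j=1}^Jc_j^2\int_{\{h_j=0\}}\frac{\nabla h_j\nabla h_j^\top}{\Vert\nabla h_j\Vert^2}\,\delta\,d\sigma .
\]
\end{theorem}

Only one constant can make this formula true in a given dimension.
For $P=1$ we get $A_1=(4/3)^2/(16/15)=5/3$, which agrees with the one-dimensional Lemma 3 of \citet{wycoff}.

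\section{Overlapping and Singular Jump Surfaces}\label{sec:overlap}

Two small additions to the proof remove (H3) and relax (H1), the latter admitting examples such as $h(\x)=x_1x_2$.
They are given in Part B of the Supplementary Material and play no role in Theorem \ref{thm:main}.

\begin{theorem}\label{thm:overlap}
Assume (H2). Assume also either (H1), or that for each $j$ we have $\sigma(\Sigma_j)<\infty$ and $\nabla h_j\ne\mathbf 0$ at $\sigma$-almost every point of $\Sigma_j$. Then
\[
\lim_{r\to0}A_P\,r\,\ASE^r=\sum_{i,j=1}^Jc_ic_j\int_{\Sigma_i\cap\Sigma_j}\n_i\n_j^\top\,\delta\,d\sigma .
\]
\end{theorem}

The terms with $i=j$ make up the formula of Theorem \ref{thm:main}.
That formula therefore holds exactly when the remaining terms sum to zero, and any valid condition on overlaps is a special case of this one.

\section{Discussion}

\textbf{Summary:} We proved the limit formula for the extended active subspace by passing to the variogram before letting the radius shrink.
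After that exchange, the only limit to be computed is a difference quotient of the function whose graph is the jump surface.

\textbf{Conclusions:} The proof shows directly why jumps dominate smooth variation.
Two points at distance of order $r$ straddle a jump with probability of order $r$, and then differ by an amount of order one.
A smooth term adds only order $r^2$ to their mean squared difference.
The proof also uses little about the ball.
Any nonzero, bounded, rotation-invariant $\Z$, such as a uniform point on the sphere, gives the same limit with a different constant.

\textbf{Future Work:} Lemma \ref{lem:square} yields an unbiased estimate of $\ASE^r$ from pairs of simulator runs, with no surrogate model.
It would be useful to compare this with Gaussian process estimates at a fixed budget, and to learn how $r$ should depend on that budget.

\appendix
\section*{Supplementary Material}

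\section{Proof of the Main Theorem}

\begin{proof}[Proof of Lemma \ref{lem:square}]
Because $\Z$ and $\W$ are independent with mean zero, every bounded measurable $\phi$ satisfies
\begin{equation}\label{eq:square}
\E\big[(\phi(\Z)-\phi(\W))^2\,\Z\W^\top\big]=-2\,\E[\phi(\Z)\Z]\;\E[\phi(\Z)\Z]^\top .
\end{equation}
Indeed, on expanding the square, the terms in $\phi(\Z)^2$ and $\phi(\W)^2$ have expectation zero.
Take $\phi(\z)=f(\x+r\z)$ and integrate against $\delta(\x)/r$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:interval}]
\textit{Reduction to graphs.}
Fix $\x_0\in\X$.
Near $\x_0$ we may discard every $j$ with $h_j(\x_0)\ne0$, since its indicator is constant there.
Choose orthonormal coordinates $\x=(\s,t)\in\R^{P-1}\times\R$ whose $t$-axis is orthogonal to none of the remaining vectors $\nabla h_j(\x_0)$.
By the implicit function theorem, on a small open ball about $\x_0$, each $\Sigma_j$ is a $C^1$ graph $t=\gamma_j(\s)$, the set $\{h_j\le0\}$ is one side of it, and $\nabla\gamma_j$ and $\nabla g$ are bounded.
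Finitely many such balls cover $\X$.
Both sides of the lemma are linear in $\delta$, and multiplying $\delta$ by a continuous cutoff preserves (H2) and (H3).
By a partition of unity, we may thus assume that $\delta$ has compact support in one ball.

\textit{One line.}
Fix a line $\{\s\}\times\R$ which meets that support, and write $\z=(\z',z_P)$.
All $O(\cdot)$ bounds below are uniform in $\s,t,\z,\w$.
As $t$ varies, the $j$th indicator in $f(\x+r\z)$ switches at $\tau_j(\z)=\gamma_j(\s+r\z')-rz_P$.
Let $I_j$ be the interval between $\tau_j(\z)$ and $\tau_j(\w)$.
Its length is $O(r)$, its endpoints tend to $\gamma_j(\s)$, and by the definition of the derivative,
\begin{equation}\label{eq:length}
|I_j|/r\to|\N_j^\top(\z-\w)|,\qquad\text{where }\N_j=(-\nabla\gamma_j(\s),1).
\end{equation}
On the support of $\delta$, except at the endpoints of these intervals,
\[
f(\x+r\z)-f(\x+r\w)=\sum_j\pm c_j\ind{t\in I_j}+O(r),
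\]
where the signs do not depend on $t$ and the error comes from $g$.
Squaring, integrating and using $|I_j|=O(r)$ gives
\begin{equation}\label{eq:line}
\frac1r\int\big(f(\x+r\z)-f(\x+r\w)\big)^2\delta(\s,t)\,dt=\sum_{i,j}\pm\frac{c_ic_j}{r}\int_{I_i\cap I_j}\delta(\s,t)\,dt+O(r),
\end{equation}
with a plus sign when $i=j$.
This is $O(1)$, and $\s$ ranges over a bounded set, so $V_r$ is uniformly bounded.

\textit{The limit.}
Let $\y_j=(\s,\gamma_j(\s))$.
On the $j$th graph, $d\sigma=\Vert\N_j\Vert\,d\s$ and $\n_j=\pm\N_j/\Vert\N_j\Vert$.
So for almost every $\s$, (H2) makes $\delta$ continuous at each $\y_j$, and (H3) gives $\y_i\neq\y_j$ or $\delta(\y_j)=0$ whenever $i\ne j$.
For such $\s$, each term of \eqref{eq:line} with $i\neq j$ tends to zero: either $I_i$ and $I_j$ are eventually disjoint, or $\delta$ tends to zero uniformly on $I_j$.
By \eqref{eq:length}, the term with $i=j$ tends to $c_j^2\,|\N_j^\top(\z-\w)|\,\delta(\y_j)$.
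Integrate over $\s$ by bounded convergence, and use $|\N_j^\top(\z-\w)|\,d\s=|\n_j^\top(\z-\w)|\,d\sigma$.
(When $P=1$ there is just one line and no integral over $\s$.)
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:symmetry}]
By the symmetry of the ball, $(P+2)\,\E[\ind{\n^\top\Z>t}\Z]=k(t)\,\n$, where $k(t)=(P+2)\,\E[\ind{Z_1>t}Z_1]$.
Apply \eqref{eq:square} to $\phi(\z)=\ind{\n^\top\z>t}$ and integrate over $t\in[-1,1]$.
Since $(\phi(\Z)-\phi(\W))^2$ integrates to $|\n^\top(\Z-\W)|$, the left side of the lemma equals $\big(\int_{-1}^1k^2\big)\,\n\n^\top$.
Finally, $Z_1$ has density $(1-t^2)^{(P-1)/2}/\kappa(\frac{P-1}{2})$, so
\[
k(t)=\frac{P+2}{P+1}\cdot\frac{(1-t^2)^{(P+1)/2}}{\kappa(\frac{P-1}{2})}=\frac{(1-t^2)^{(P+1)/2}}{\kappa(\frac{P+1}{2})},
\qquad\text{and}\qquad\int_{-1}^1k^2=A_P^{-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $r\to0$ in Lemma \ref{lem:square}, using Lemma \ref{lem:interval} and bounded convergence.
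Exchange the expectation with the surface integrals, which run over the sets $\Sigma_j\cap\X$ of finite measure.
Then apply Lemma \ref{lem:symmetry} with $\n=\n_j$.
\end{proof}

\section{Proof of Theorem \ref{thm:overlap}}

\begin{proof}
\textit{Overlaps.}
First assume (H1).
We used (H3) only for the terms of \eqref{eq:line} with $i\ne j$ and $\y_i=\y_j$.
The set of $\s$ at which $\gamma_i=\gamma_j$ but $\nabla\gamma_i\neq\nabla\gamma_j$ is a $C^1$ hypersurface of $\R^{P-1}$ (empty if $P=1$), and so is null.
We may therefore suppose that $\N_i=\N_j$.
Then $\n_i=\pm\n_j$, and $\tau_i-\tau_j=o(r)$ at both $\z$ and $\w$.

If $\N_j^\top(\z-\w)=0$, the term tends to zero by \eqref{eq:length}.
Otherwise, for small $r$ its sign is positive exactly when $\{h_i\le0\}$ and $\{h_j\le0\}$ lie on the same side of their graphs, so the sign is $\n_i^\top\n_j$.
In both cases the term tends to $c_ic_j(\n_i^\top\n_j)\,|\N_j^\top(\z-\w)|\,\delta(\y_j)$. Hence
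\[
\lim_{r\to0}V_r(\z,\w)=\sum_{i,j}c_ic_j\int_{\Sigma_i\cap\Sigma_j}(\n_i^\top\n_j)\,|\n_j^\top(\z-\w)|\,\delta\,d\sigma .
\]
Conclude as for Theorem \ref{thm:main}, noting that $(\n_i^\top\n_j)\,\n_j\n_j^\top=\n_i\n_j^\top$ when $\n_i=\pm\n_j$.

\textit{Singular points.}
Now assume the alternative to (H1).
Let $C$ be the compact, $\sigma$-null set of points of $\X$ at which some $h_j$ vanishes together with its gradient, and let $C_\eta$ be its open $\eta$-neighborhood.
Take a continuous $\chi:\R^P\to[0,1]$ equal to $1$ on $C_\eta$ and to $0$ outside $C_{2\eta}$.
The case just proved applies to the weight $(1-\chi)\delta$ on the compact set $\X\setminus C_\eta$, since the total mass of the weight played no role.

It remains to bound the contribution of $\chi\delta$.
Put $E_\eta=C_{3\eta}\cap\bigcup_j\Sigma_j$, and let $r<\eta$ be small.
If $\x\in\X\cap C_{2\eta}$ and some indicator differs between $\x+r\z$ and $\x+r\w$, then the segment joining these points meets $E_\eta$.
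Such $\x$ lie in the set swept out by translating $E_\eta$ along a segment of length at most $2r$.
That set has volume $O(r\,\sigma(E_\eta))$ by the definition of Hausdorff measure, because a set of diameter $d\le r$ sweeps out volume $O(r\,d^{P-1})$.

The weight $\chi\delta$ thus contributes $O(\sigma(E_\eta)+r)$ to $V_r$, and by Lemma \ref{lem:square} also to $r\ASE^r$, with constants independent of $\eta$.
It contributes $O(\sigma(E_\eta))$ to the claimed limit.
Since each $\sigma(\Sigma_j)$ is finite, $\sigma(E_\eta)\to\sigma(C)=0$ as $\eta\to0$.
Letting $r\to0$ and then $\eta\to0$ completes the proof.
\end{proof}

\end{document}
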